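# ASYMPTOTIC DISTRIBUTION AND BIAS OF GAUSSIAN KERNEL REGRESSION TUNED BY MALLOWS' $C_p$

Claude

*Autonomous unpublished manuscript*

**Abstract:** A smoother tuned for mean squared error is expected to have a bias as large as its standard error, which invalidates conventional confidence intervals. We examine this for regularization with the ordinary, non-periodic Gaussian kernel, with bandwidth and penalty chosen from a grid by Mallows' $C_p$. The design has a continuous positive density on a convex body in $\mathbb R^d$, the errors are sub-Gaussian, and the regression function is fixed, nonzero, and of Sobolev order greater than $d$. We prove that the share of squared bias in the risk vanishes along a set of sample sizes of logarithmic density one if and only if the function is infinitely differentiable. Along that set, the $t$-statistic centered at the true function is asymptotically standard normal, in measure over the domain. For functions with an exact finite order of smoothness, the same limit holds along all sample sizes on every open set where the function is infinitely differentiable. No undersmoothing or bias correction is used. With normal errors, no intervals of nearly parametric length can avoid exceptional sample sizes for all infinitely differentiable functions.

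**Key words and phrases:** Asymptotic normality, confidence interval, Gaussian reproducing kernel, Mallows' $C_p$, undersmoothing.

## 1. Introduction

Regularization with the Gaussian kernel is a standard way to fit a nonlinear regression. Its user selects the tuning parameters from the data, and would like to report the fit plus or minus two standard errors. This article asks when such an interval covers the regression function with its nominal probability.

Consider the model

$$y_i=g_0(x_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$

and the estimator

$$\hat g_\theta=\operatorname{argmin}_{g\in\mathcal H_\omega}\Big[\frac1n\sum_{i=1}^n\{y_i-g(x_i)\}^2+\lambda\|g\|_\omega^2\Big],\qquad \theta=(\omega,\lambda),\tag{1.2}$$

where $\mathcal H_\omega$ is the reproducing kernel Hilbert space (RKHS) of the Gaussian kernel with bandwidth $\omega$.

Lin and Brown (2004) studied the efficiency of a periodic version of (1.2). Zeng and Xia (2019) introduced a symmetric periodic version and proved its asymptotic normality. Three things separate that theorem from the procedure used in practice. The kernel is a substitute with explicit eigen-functions. The parameters are nonrandom, although the accompanying simulations select them by $C_p$. Most importantly, the limit is centered at a smoothed version of $g_0$. The usual way to remove the resulting bias is to undersmooth (Hall (1992)), which gives up the optimal tuning.

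For the Gaussian kernel itself, convergence rates are given by Eberts and Steinwart (2013) and Hou and Li (2026). Singh and Vijaykumar (2023) constructed confidence bands under a source condition that places $g_0$ in the RKHS. Shang and Cheng (2013) and Tuo and Zou (2024) obtained normal limits for kernels of Sobolev type. These results on inference prescribe the order of the penalty. Qaqish, Banerjee and Li (2026) found the limit distribution of estimated kernel parameters when $g_0$ is drawn from the corresponding Gaussian process. For fixed $g_0$, Hadji and Szabó (2021) studied marginal likelihood tuning in a sequence model that imitates the Gaussian kernel. Their credible balls fail for self-similar functions, and cover certain analytic functions after inflation by a large constant. Karvonen and Oates (2026) argue, mainly from interpolation, that the kernel is overconfident.

We treat the actual kernel, in any dimension, with both parameters selected by $C_p$. Under Assumptions 1–3 of Section 4, our main results are as follows.

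1. The logarithmic average over sample sizes of the share of bias in the risk is determined by the rate of the oracle risk. It tends to zero exactly when $g_0$ is infinitely differentiable. In that case conventional intervals are asymptotically exact, outside a set of sample sizes of logarithmic density zero (Theorem 4).
2. If $g_0$ has an exact finite order of smoothness, the bias concentrates near its singularities. The intervals are asymptotically exact elsewhere, along all sample sizes (Theorem 5).

On an interval, these two cases cover every nonzero continuous function that is piecewise infinitely differentiable.

Exactness is meant in measure over the domain, for each fixed $g_0$. It includes the across-the-function coverage studied for splines by Wahba (1983) and Nychka (1988). Related notions appear in Hall and Horowitz (2013) and Cai, Low and Ma (2014). We make no claim of uniformity over smoothness classes, to which Low (1997) gives a well-known obstruction.

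Two classical observations anticipate Theorem 4. Bias is negligible for suitably tuned estimators over known analytic classes (Golubev, Levit and Tsybakov (1996)). Also, when bias and variance are powers of a bandwidth, their ratio at the optimum is determined by the rate exponent; see Armstrong and Kolesár (2020). We need neither a known class nor an expansion of the bias.

Section 2 describes the Hilbert space and shows that the smoother is asymptotically a projection. Section 3 defines the procedure. The asymptotic results are in Section 4, and Section 5 compares kernels. All proofs are in the Supplementary Materials that follow the text.

## 2. Gaussian Kernel Hilbert Space

### 2.1. Reproducing kernel Hilbert space

Throughout, $D\subset\mathbb R^d$ is compact and convex with nonempty interior, and $\mu$ is a probability measure on $D$ with a continuous, strictly positive density $f$. Write $\|\cdot\|_0$ for the norm of $L^2(\mu)$ and $\|\cdot\|_\infty$ for the supremum over $D$. With $\mathcal F$ the Fourier transform, the kernel and its norm are

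$$K_\omega(x,y)=(2\pi\omega^2)^{-d/2}e^{-|x-y|^2/(2\omega^2)},\qquad \|h\|_\omega^2=(2\pi)^{-d}\int|\mathcal Fh(\xi)|^2e^{\omega^2|\xi|^2/2}d\xi .$$

For any choice of origin, the functions

$$e_\alpha(y)=(2\pi\omega^2)^{-d/4}(\alpha!)^{-1/2}(y/\omega)^\alpha e^{-|y|^2/(2\omega^2)},\qquad\alpha\in\mathbb N_0^d,\tag{2.1}$$

are an orthonormal basis of $\mathcal H_\omega$ (Steinwart, Hush and Scovel (2006)).

The integral operator $\mathcal K$ of $K_\omega$ on $L^2(\mu)$ has eigen-values $\max f\ge\nu_1\ge\nu_2\ge\cdots>0$ and a complete orthonormal system of eigen-functions $\phi_j$. For $\theta\in(0,1]^2$, put $\zeta_j=\nu_j/(\nu_j+\lambda)$ and

$$\ell_\theta(x)=\sum_j\zeta_j\phi_j^2(x),\quad v_\theta(x)=\sum_j\zeta_j^2\phi_j^2(x),\quad N_\theta=\sum_j\zeta_j,\quad V_\theta=\sum_j\zeta_j^2 .$$

With $\|h\|_\theta^2=\|h\|_0^2+\lambda\|h\|_\omega^2$, we have

$$\ell_\theta(x)=\sup_{h\ne0}\frac{h^2(x)}{\|h\|_\theta^2}.\tag{2.2}$$

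This variational description, used by Pauwels, Bach and Vert (2018), lets us work without formulas for the $\phi_j$.

### 2.2. Effective dimension and the projection property

Let $L=\log(e/\lambda)$. Define the effective frequency $T=T(\theta)$ by

$$T=\frac{e\sqrt L}{\omega}\quad\text{if }\omega\sqrt L\le e,\qquad\quad T\log(\omega\sqrt T)=L\quad\text{otherwise},$$

and let $q=\min(L,T)$. Then $q=L$ in the first case and $q=T$ in the second. The function $T$ is continuous on $(0,1]^2$, and

$$\omega^2q\le\frac{\omega^2T^2}{q}=e^{2L/q},\qquad \frac1\omega\le T,\qquad 1\le\sqrt L\le q\le T.\tag{2.3}$$

**Proposition 1.** *There are constants $c,C>0$, depending only on $D$ and $f$, such that for all $\theta\in(0,1]^2$ and $x\in D$,*

$$\ell_\theta(x)\ge cT^d,\qquad cT^d\le V_\theta\le N_\theta\le CT^d .$$

**Theorem 1.** *Let $\theta^-=(\omega,\lambda e^{-\sqrt q})$. As $\lambda\to0$, uniformly in $\omega\in(0,1]$ and $x\in D$,*

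$$\frac{\ell_{\theta^-}(x)}{\ell_\theta(x)}\to1,\qquad\frac{v_\theta(x)}{\ell_\theta(x)}\to1 .$$

Thus a large reduction of the penalty costs almost no variance. This holds for fixed and shrinking bandwidths, and up to the boundary.

## 3. The method of regularization with parameters selected by $C_p$

Let $Y=(y_i)$, $K=(K_\omega(x_i,x_j))$ and $k(x)=(K_\omega(x,x_i))$. The solution of (1.2) and its smoother matrix are

$$\hat g_\theta(x)=w_\theta(x)^\top Y,\qquad w_\theta(x)=(K+n\lambda I)^{-1}k(x),\qquad S_\theta=K(K+n\lambda I)^{-1}.$$

Write $\bar g_\theta$ for the fit obtained from the noiseless responses $g_0(x_i)$.

Fix a grid $\Theta=\Omega\times\Lambda$. Here $\Lambda=\{1,\gamma,\gamma^2,\dots\}$ with $0<\gamma<1$, and $\Omega\subset(0,1]$ is any nonempty set with $\#\{\omega\in\Omega:\omega\ge u\}\le Cu^{-C}$ for $0<u\le1$. A geometric sequence and a single bandwidth are both allowed. Given an estimator $\hat\sigma^2$ of the error variance, let $\hat\theta$ minimize

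$$C_p(\theta)=|Y-S_\theta Y|^2+2\hat\sigma^2\operatorname{tr}S_\theta$$

over the finite set $\Theta_n=\{\theta\in\Theta:\omega\ge1/n,\ \lambda\ge e^{-n}\}$. The conventional standard error and $t$-statistic are

$$\mathrm{se}(x)=\hat\sigma|w_{\hat\theta}(x)|,\qquad Z_n(x)=\frac{\hat g_{\hat\theta}(x)-g_0(x)}{\mathrm{se}(x)} .$$

They ignore both the bias and the selection of $\hat\theta$. The Gaussian process prior with covariance $\hat\sigma^2K_\omega/(n\lambda)$ gives instead the posterior variance

$$\mathrm{se}_B^2(x)=\frac{\hat\sigma^2}{n\lambda}\big\{K_\omega(x,x)-k(x)^\top(K+n\lambda I)^{-1}k(x)\big\},$$

which we also evaluate at $\hat\theta$.

## 4. Asymptotic Analysis

**Assumption 1.** *The $x_i$ are IID with law $\mu$, where $D$ and $\mu$ are as in Section 2.1.*

**Assumption 2.** *The $\epsilon_i$ are IID, sub-Gaussian and independent of the design, with mean zero and variance $\sigma^2>0$. Also, $\hat\sigma^2-\sigma^2=O_p(n^{-1/2})$.*

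**Assumption 3.** *The function $g_0$ is fixed, is not identically zero, and lies in the Sobolev space $H^s(D)$ for some $s>d$.*

The condition on $\hat\sigma^2$ is met, for example, by the residual mean square of a polynomial regression with about $\sqrt n$ terms.

Let $g_\theta^\star=\sum_j\zeta_j\langle g_0,\phi_j\rangle_0\phi_j$, the minimizer of $\|g_0-h\|_0^2+\lambda\|h\|_\omega^2$. For real $n>0$, define

$$B_\theta=\|g_0-g_\theta^\star\|_0^2,\qquad R_n(\theta)=nB_\theta+\sigma^2V_\theta,\qquad r(n)=\min_{\theta\in\Theta}R_n(\theta).$$

The minimum exists by Proposition 1 and (2.3). We call $r(n)/n$ the oracle risk, and call

$$\beta_n=\frac{nB_{\hat\theta}}{R_n(\hat\theta)}\in[0,1]$$

the bias share of the selected estimator.

### 4.1. Consistency

The first result is an optimality property of the kind established by Li (1986).

**Theorem 2.** *Under Assumptions 1–3, $R_n(\hat\theta)/r(n)\to1$ in probability, and*

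$$\|\hat g_{\hat\theta}-g_0\|_0^2=O_p\Big(\frac{r(n)}n\Big)=O_p\big(n^{-2s/(2s+d)}\big).$$

### 4.2. Asymptotic normality

Let $\Phi$ be the standard normal distribution function. We say that $Z_n$ is *asymptotically standard normal on* $U\subset D$ if, for every $z$ and all nonrandom Borel sets $A_n\subset U$,

$$\mu\{x\in A_n:Z_n(x)\le z\}-\mu(A_n)\Phi(z)\xrightarrow{p}0.\tag{4.1}$$

This has two consequences. First, if $\mu(U)>0$, the fraction of $U$ on which $\hat g_{\hat\theta}\pm z\,\mathrm{se}$ covers $g_0$ in the observed data set tends to $2\Phi(z)-1$. Second,

$$\int_U\big|P\{Z_n(x)\le z\}-\Phi(z)\big|\,d\mu(x)\to0 .$$

To see this, take expectations in (4.1), with $A_n$ the set where the difference is positive and then the set where it is negative.

The next theorem describes the distribution for every $g_0$ in our class. Put $\delta_\theta(x)=\{\bar g_\theta(x)-g_0(x)\}/\{\sigma|w_\theta(x)|\}$.

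**Theorem 3.** *Under Assumptions 1–3, for every $z$ and all nonrandom Borel sets $A_n\subset D$,*

$$\mu\{x\in A_n:Z_n(x)\le z\}-\int_{A_n}\Phi\{z-\delta_{\hat\theta}(x)\}\,d\mu(x)\xrightarrow{p}0.\tag{4.2}$$

*For $z>0$, with $C$ depending only on $D$ and $f$,*

$$-C\beta_n-o_p(1)\le\mu\{x:|Z_n(x)|\le z\}-\{2\Phi(z)-1\}\le o_p(1).\tag{4.3}$$

*Moreover, $\int\mathrm{se}^2d\mu\le\{1+o_p(1)\}r(n)/n$ and $\sup_{x\in D}|\mathrm{se}_B(x)/\mathrm{se}(x)-1|\xrightarrow{p}0$.*

By the last assertion, our coverage statements apply equally to the posterior credible intervals at $\hat\theta$.

It remains to understand the bias. A set $\mathcal N$ of integers has logarithmic density one if $\sum_{n\in\mathcal N,\,n\le M}n^{-1}/\log M\to1$. Write $C^\infty(D)$ for the functions whose derivatives of all orders extend continuously to $D$.

**Theorem 4.** *Under Assumptions 1–3, as $M\to\infty$,*

$$\sum_{n\le M}\frac{\mathbb E\beta_n}{n}=\log r(M)+o(\log M).\tag{4.4}$$

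*The following are equivalent:*

(i) *$g_0\in C^\infty(D)$;*

(ii) *the oracle risk is $n^{-1+o(1)}$;*

(iii) *$\beta_n\xrightarrow{p}0$ along a set $\mathcal N$ of logarithmic density one.*

*When they hold, $Z_n$ is asymptotically standard normal on $D$ along $\mathcal N$.*

For any $g_0$ in Assumption 3, (4.3) and (4.4) also show that the logarithmic average of the expected loss of coverage is asymptotically at most $Cd/(2s+d)$.

Condition (iii) concerns the integrated bias. Normality can survive its failure if the bias is confined to a small set. Let $E_k(g)$ be the $L^2(\mu)$ distance from $g$ to the space $\mathcal P_k$ of polynomials of degree less than $k$. Say that $g_0$ has *exact order* $a$ if it belongs to the Besov space $B^a_{2,\infty}(D)$ and $E_k(g_0)\ge ck^{-a}$ for some $c>0$ and all $k$. This is an $L^2$ analogue of the self-similarity condition of Giné and Nickl (2010).

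**Theorem 5.** *Suppose Assumptions 1 and 2 hold and $g_0$ has exact order $a>d$. Let $U$ be an open subset of the interior of $D$ on which $g_0$ is infinitely differentiable. Then $Z_n$ is asymptotically standard normal on $U$, along all sample sizes.*

**Corollary 1.** *Suppose Assumptions 1 and 2 hold with $d=1$. Let $g_0\not\equiv0$ be continuous, and infinitely differentiable on each of finitely many closed intervals that cover $D$. Then $Z_n$ is asymptotically standard normal on $D$. This holds along all sample sizes if some derivative of $g_0$ jumps, and along a set of logarithmic density one otherwise.*

The exceptional sample sizes in Theorem 4 cannot be removed by changing the procedure.

**Proposition 2.** *Suppose Assumption 1 holds and the errors are IID $N(0,\sigma^2)$, independent of the design. Let $I_n(x)$ be closed intervals, measurable in $x$ and the data. Suppose that for each nonzero $g\in C^\infty(D)$ and each $\varepsilon>0$,*

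$$\mu\{x:\operatorname{length}I_n(x)>n^{-1/2+\varepsilon}\}\to0\quad\text{in }P_g\text{-probability}.\tag{4.5}$$

*Then $\liminf_n\int P_g\{g(x)\in I_n(x)\}\,d\mu(x)=0$ for all $g$ in a residual subset of $C^\infty(D)$.*

Our intervals satisfy (4.5), by Theorems 3 and 4.

## 5. Comparison of Estimation Efficiency

The proof of (4.4) uses only that the selected parameter nearly minimizes $nB_\theta+\sigma^2V_\theta$. The identity therefore holds for the oracle tuning of other kernels, and allows a comparison of integrated biases.

**Example 1** (kernels of finite smoothness). Take a fixed kernel with $\nu_j\ge cj^{-b}$, such as a Matérn kernel. For every $g_0\ne0$ and $\lambda\le1$, we have $B\ge c\lambda^2$ and $V\ge c\lambda^{-1/b}$. Hence $r(n)\ge cn^{1/(2b+1)}$. The logarithmic average of the oracle bias share is asymptotically at least $1/(2b+1)$, however smooth $g_0$ may be.

**Example 2** ($g_0(t)=\sin t$). Take the uniform design on $[0,\pi]$ and the symmetric periodic kernel of Zeng and Xia (2019). Its eigen-functions are cosines, and the even cosine coefficients of $g_0$ have exact order $k^{-2}$. If exactly $J$ shrinkage factors are at least $1/2$, then $V\ge J/4$ and $B\ge c(J+1)^{-3}$. The oracle risk is thus at least $cn^{-3/4}$, and the average bias share is asymptotically at least $1/4$. For the Gaussian kernel these quantities are $n^{-1+o(1)}$ and $0$. Closeness of the two kernels in the interior does not make their risks comparable.

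**Example 3** (the eight test functions of Zeng and Xia (2019)). Corollary 1 applies to all of them. It gives normality along all sample sizes for their $g_1,g_2,g_5,g_6$, and along a set of logarithmic density one for $g_3,g_4,g_7,g_8$.

We have not proved normality after selection at every individual point, nor treated a continuous search over $\theta$ or Sobolev orders $s\le d$.

## Supplementary Materials

### S1. Standard tools

Let $d_0$ be the diameter of $D$, and place the origin at any point of $D$. Constants $c,C$ may change from line to line. In S2 they depend only on $D$ and $f$.

For $p(y)=\sum a_\alpha y^\alpha\in\mathcal P_k$,

$$\|\nabla p\|_\infty\le Ck^2\|p\|_\infty,\qquad\|p\|_\infty^2\le Ck^{2d}\|p\|_0^2,\qquad\sum a_\alpha^2\le C^k\|p\|_0^2.\tag{S.1}$$

The first is Markov's inequality on convex bodies (Wilhelmsen (1974)). It shows that $|p|\ge\|p\|_\infty/2$ on a copy of $D$ scaled by $ck^{-2}$, which gives the second. The third follows by expanding $p$ in Legendre polynomials on a cube inside $D$.

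Jackson's theorem, applied after extension to a cube containing $D$, gives $E_k(g)\le Ck^{-a}$ for $g\in B^a_{2,\infty}(D)\supset H^a(D)$. For $g\in C^\infty(D)$ it gives a uniform error smaller than every power of $1/k$.

We use three concentration inequalities. Write $\|u\|_n^2=n^{-1}\sum u^2(x_i)$.

* *Matrix Chernoff* (Tropp (2012); Cohen, Davenport and Leviatan (2013)). Suppose $\|p\|_\infty^2\le H\|p\|_0^2$ on a space of dimension $m$, and $0<\eta<1$. Then $|\|p\|_n^2-\|p\|_0^2|\le\eta\|p\|_0^2$ on that space, except with probability $2me^{-cn\eta^2/H}$.
* *Hanson–Wright* (Rudelson and Vershynin (2013)). For IID centered sub-Gaussian coordinates, $\epsilon^\top Q\epsilon$ differs from its mean by more than $t$ with probability at most $2\exp\{-c\min(t^2/\|Q\|_F^2,\ t/\|Q\|)\}$.
* *Convex concentration* (Talagrand (1996)). A convex $b$-Lipschitz function of independent variables bounded by $H$ differs from its mean by more than $t$ with probability at most $C\exp\{-ct^2/(bH)^2\}$.

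### S2. Proofs of Theorem 1 and Proposition 1

**Proof of Theorem 1.** Place the origin at $x$, and let $h=\sum c_\alpha e_\alpha$. By (2.3), $q\to\infty$ uniformly as $\lambda\to0$. Let $m=\lfloor c_1q\rfloor$, with $c_1$ a small constant. We first show that, for small $\lambda$,

$$\sum_{|\alpha|\le m}c_\alpha^2\le e^{L/2}\|h\|_0^2+e^{-m}\|h\|_\omega^2.\tag{S.2}$$

Put $t=\max(t_0,\omega^2m)$ and $a=(m/t)^{1/2}$, with $t_0$ a large constant. Once $m\ge t_0$, we have $1\le a\le1/\omega$, so $a\omega D\subset D$ by convexity. For $F(u)=\sum c_\alpha u^\alpha/\sqrt{\alpha!}$, a change of variables gives

$$\int_DF^2(ay)\,dy\le Ce^{a^2d_0^2}\|h\|_0^2\le C^m\|h\|_0^2 .$$

By Cauchy–Schwarz, the part of $F(ay)$ of degree above $2m$ has square at most

$$\|h\|_\omega^2\sum_{j>2m}\frac{(ad_0)^{2j}}{j!}\le(C/t)^{2m}\|h\|_\omega^2\qquad\text{on }D.$$

Apply the last inequality of (S.1) to the remaining polynomial. Since $\alpha!\,a^{-2|\alpha|}\le t^m$ for $|\alpha|\le m$, we obtain

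$$\sum_{|\alpha|\le m}c_\alpha^2\le(Ct)^m\|h\|_0^2+(C/t)^m\|h\|_\omega^2,$$

with $C$ independent of $t_0$ and $c_1$. Take $t_0\ge eC$. By (2.3), $t\le t_0e^{2L/q}$. As $q\le L$, a small $c_1$ gives $(Ct)^m\le e^{L/2}$. This proves (S.2).

Now let $\rho=\exp(-q^{-1/4})$ and contract $h$ toward $x$:

$$h_\rho(y)=\sum\rho^{|\alpha|}c_\alpha e_\alpha(y)=h(\rho y)\,e^{-(1-\rho^2)|y|^2/(2\omega^2)} .$$

The value at $x$ is unchanged. Because $\rho D\subset D$, $\rho\to1$, and $f$ is uniformly continuous and positive, $\|h_\rho\|_0^2\le\{1+o(1)\}\|h\|_0^2$. By (S.2),

$$\lambda\|h_\rho\|_\omega^2\le\lambda e^{L/2}\|h\|_0^2+\lambda(e^{-m}+\rho^{2m})\|h\|_\omega^2\le o(1)\|h\|_0^2+\lambda e^{-\sqrt q}\|h\|_\omega^2 .$$

Thus $\|h_\rho\|_\theta^2\le\{1+o(1)\}\|h\|_{\theta^-}^2$, uniformly in $h$, $x$ and $\omega$. Now (2.2) gives $\ell_\theta\le\ell_{\theta^-}\le\{1+o(1)\}\ell_\theta$.

Halving $\lambda$ increases $\zeta_j$ by $\zeta_j(1-\zeta_j)/(1+\zeta_j)$. Therefore $0\le\ell_\theta-v_\theta\le2(\ell_{\theta^-}-\ell_\theta)=o(\ell_\theta)$. ∎

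The following lemma controls eigen-values through uniform approximation, as in Belkin (2018).

**Lemma 1.** *For $k\ge1$ there is a linear map $\Pi_k:\mathcal H_\omega\to\mathcal P_k$ with the following property. If $J\ge1$ and $Jq\le k$, then*

$$\|h-\Pi_kh\|_\infty\le\tau\|h\|_\omega,\qquad\sum_{j>\dim\mathcal P_k}\nu_j\le\tau^2,\qquad\text{where }\tau^2=CT^d\Big(\frac{C_0JT^2}{k^2}\Big)^{Jq}\lambda^{2J}.$$

*In particular, for a suitable constant $C_1$, the choices $k=\lceil C_1T\rceil$ and $J=2$ give $\tau^2\le CT^d\lambda^4$.*

*Proof.* In the Fourier inversion formula for $h$, replace $e^{i\xi\cdot y}$ by its Taylor polynomial of degree $k-1$ when $|\xi|\le k/(ed_0)$, and by zero otherwise. This defines $\Pi_k$. For $0<t\le k$, the replacement error on $D$ is at most $(ed_0|\xi|/k)^t$. Cauchy–Schwarz and the bound $|\xi|^{2t}e^{-\omega^2|\xi|^2/4}\le\{4t/(e\omega^2)\}^t$ yield

$$\|h-\Pi_kh\|_\infty^2\le C\omega^{-d}\Big(\frac{C_0t}{\omega^2k^2}\Big)^t\|h\|_\omega^2,\qquad C_0=4ed_0^2 .$$

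Take $t=Jq$ and use (2.3). The map $I-\Pi_k:\mathcal H_\omega\to L^2(\mu)$ then has Hilbert–Schmidt norm at most $\tau$. Since $\Pi_k$ has rank at most $\dim\mathcal P_k$, the eigen-value bound follows. ∎

**Proof of Proposition 1.** With $k=\lceil C_1T\rceil$, Lemma 1 gives $N_\theta\le k^d+\tau^2/\lambda\le CT^d$.

For the lower bound on $\ell_\theta$, place the origin at $x$. By (2.2), it suffices to find $h$ with $h(0)=1$ and $\|h\|_\theta^2\le CT^{-d}$.

If $\omega\sqrt L\le e$, take $h(y)=\psi(Ty/e)$, where $\psi$ is a fixed Schwartz function with $\psi(0)=1$ and Fourier support in the unit ball. Then $\|h\|_0^2\le CT^{-d}$ and $\|h\|_\omega^2\le Ce^{L/2}T^{-d}$.

Otherwise $q=T$. Let $m=\lfloor c_2T\rfloor$. There is a polynomial $p$ of degree at most $m$ with $p(0)=1$ and $\|p\|_0^2\le C(m+1)^{-d}$. For instance, take the product over coordinates of $\sin(j\arcsin t)/(jt)$ at $t=y_i/d_0$, with $j$ the largest odd integer not exceeding $1+m/d$. Let $h=pe^{-|y|^2/(2\omega^2)}$. By (2.1), (S.1) and (2.3), for small $c_2$,

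$$\|h\|_\omega^2\le C^{m+1}\max(1,\omega^2m)^m\|p\|_0^2\le Ce^{L/2}T^{-d}.$$

In both cases $\ell_\theta\ge cT^d$, and so $N_\theta\ge cT^d$. Theorem 1 gives a constant $\lambda_0$ such that $V_\theta\ge N_\theta/2$ for $\lambda\le\lambda_0$. For $\lambda>\lambda_0$, we have $V_\theta\ge\lambda_0^2V_{(\omega,\lambda_0)}\ge\lambda_0^2N_\theta/2$. ∎

### S3. The oracle and the random design

From the definition of $g_\theta^\star$,

$$B_\theta\ge c\lambda^2,\qquad\lambda\|g_\theta^\star\|_\omega^2\le\|g_0\|_0^2,\qquad\langle g_0-g_\theta^\star,h\rangle_0=\lambda\langle g_\theta^\star,h\rangle_\omega\quad(h\in\mathcal H_\omega).\tag{S.3}$$

Hence $R_n(\theta)\ge c(n\lambda^2+L^{d/2})$, and $r(n)\to\infty$. By (2.3), the grid satisfies

$$\#\{\theta\in\Theta:T(\theta)\le t\}\le Ct^C.\tag{S.4}$$

**Lemma 2.** *Under Assumption 3, for large $n$:*

(a) *if $g_0\in B^a_{2,\infty}(D)$, then $r(n)\le Cn^{d/(2a+d)}$;*

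(b) *if $R_n(\theta)\le2r(n)$, then $T^d\le Cn^{1/3}$ and $\lambda\le Cn^{-1/3}$;*

(c) *$r(n)\ge c\min_k\{nE_k^2(g_0)+k^d\}$.*

*Proof.* (a) Fix $\omega\in\Omega$. Let $p\in\mathcal P_k$ be the best approximation of $g_0e^{|y|^2/(2\omega^2)}$, and let $h=pe^{-|y|^2/(2\omega^2)}$. Then $\|g_0-h\|_0\le Ck^{-a}$, and $\|h\|_\omega^2\le C^kk!$ by (2.1) and (S.1). Choose $\lambda\in\Lambda$ within a constant factor of $k^{-3k}$. Then $T\le Ck$ and

$$B_\theta\le\|g_0-h\|_0^2+\lambda\|h\|_\omega^2\le Ck^{-2a}.$$

Take $k$ of order $n^{1/(2a+d)}$.

(b) Part (a) with $a=s$ gives $r(n)\le Cn^{1/3}$. Now use Proposition 1 and (S.3).

(c) At the minimizer, take $k=\lceil C_1T\rceil$. Lemma 1, (S.3) and part (b) give $E_k(g_0)\le B_\theta^{1/2}+CT^{d/2}\lambda^{3/2}\le CB_\theta^{1/2}$. Also $k^d\le CV_\theta$. ∎

Let $\hat k_x$ represent evaluation at $x$ for the inner product $\langle\cdot,\cdot\rangle_n+\lambda\langle\cdot,\cdot\rangle_\omega$. Put $\hat\ell_\theta(x)=\hat k_x(x)$ and $\hat v_\theta(x)=\|\hat k_x\|_n^2$. The normal equations give

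$$w_{\theta,i}(x)=\frac{\hat k_x(x_i)}n,\qquad\mathrm{se}^2=\frac{\hat\sigma^2\hat v_{\hat\theta}}n,\qquad\mathrm{se}_B^2=\frac{\hat\sigma^2\hat\ell_{\hat\theta}}n .$$

**Lemma 3.** *Under Assumptions 1 and 3, there are $\eta=n^{-c}$ and events $\mathcal E_n$, depending only on the design, with $P(\mathcal E_n)\to1$. On $\mathcal E_n$ the following hold for all $\theta\in(0,1]^2$ with $T^d\le n^{2/5}$:*

(a) *$\|\bar g_\theta-g_\theta^\star\|_0^2+\big|\|\bar g_\theta-g_0\|_n^2-B_\theta\big|\le\eta(B_\theta+1/n)$;*

(b) *$|\operatorname{tr}S_\theta-N_\theta|+|\operatorname{tr}S_\theta^2-V_\theta|\le\eta V_\theta$;*

(c) *$|\hat\ell_\theta-\ell_\theta|+|\hat v_\theta-v_\theta|\le\eta\ell_\theta$ and $\ell_\theta\le\eta n$ on $D$;*

(d) *$n\|w_\theta(\cdot)^\top y\|_0^2\le2y^\top S_\theta y\le2|y|^2$ for all $y\in\mathbb R^n$.*

*Proof.* Choose $\kappa\in(0,1/10)$ with $(1-2\kappa)s>d$, and let $k=\lfloor n^{(1/2-\kappa)/d}\rfloor$. Then $k/T\ge n^c$, so Lemma 1 with a large fixed $J$ gives $\tau^2\le\lambda n^{-2}$.

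By (S.1) and the matrix Chernoff bound, $\|\cdot\|_n$ and $\|\cdot\|_0$ agree on $\mathcal P_k$ to relative error $n^{-\kappa/2}$, with probability tending to one. The best approximation $p_0\in\mathcal P_k$ of $g_0$ satisfies

$$\|g_0-p_0\|_0^2+\|g_0-p_0\|_n^2\le n^{-1-c}$$

with probability tending to one, by Jackson's theorem and Markov's inequality. Let $\mathcal E_n$ be the intersection of these two events.

For $a\in\mathbb R$ and $h\in\mathcal H_\omega$, compare $u=ag_0+h$ with the polynomial $ap_0+\Pi_kh$. On $\mathcal E_n$, for some $\eta_1=n^{-c}$,

$$\big|\|u\|_n^2-\|u\|_0^2\big|\le\eta_1\Big(\|u\|_0^2+\frac{a^2+\lambda\|h\|_\omega^2}{n}\Big).\tag{S.5}$$

The expression inside the absolute value and the one on the right are quadratic forms in $(a,h)$. Polarization therefore gives the corresponding bilinear bound.

For (a), let $b=g_0-g_\theta^\star$ and $h=\bar g_\theta-g_\theta^\star$. Subtracting the two normal equations and using (S.3) and (S.5),

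$$\|h\|_n^2+\lambda\|h\|_\omega^2=\langle b,h\rangle_n-\langle b,h\rangle_0\le C\eta_1(B_\theta+1/n)^{1/2}\|h\|_\theta .$$

The left side is at least $\|h\|_\theta^2/2$. So $\|h\|_\theta$ and $\|h\|_n$ are at most $C\eta_1(B_\theta+1/n)^{1/2}$. Now apply (S.5) to $b$.

For (b), let $\hat\nu_j$ be the eigen-values of $K/n$. The min-max principle and (S.5) give $|\hat\nu_j-\nu_j|\le\eta_1(\nu_j+\lambda/n)$. Thus the $j$th eigen-value of $S_\theta$ is within $\eta_1(\zeta_j+1/n)$ of $\zeta_j$ for $j\le n$. Also $\sum_{j>n}\zeta_j\le\tau^2/\lambda\le n^{-2}$. Sum over $j$ and use Proposition 1.

For (c), let $k_x$ represent evaluation for $\|\cdot\|_\theta$, so that $\|k_x\|_\theta^2=\ell_\theta(x)$ and $\|k_x\|_0^2=v_\theta(x)$. By (S.5) the two inner products agree to relative error $\eta_1$. Hence $\|\hat k_x-k_x\|_\theta\le2\eta_1\|k_x\|_\theta$, which gives the first bound. Lemma 1 and (S.1) give $\|h\|_\infty\le Ck^d\|h\|_\theta$, and so $\ell_\theta\le Cn^{1-2\kappa}$.

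For (d), the fit $h=w_\theta(\cdot)^\top y$ satisfies $\|h\|_n^2+\lambda\|h\|_\omega^2=y^\top S_\theta y/n$. Taking $\eta=\eta_1^{1/2}$, with the exponent in $\eta_1$ small enough, absorbs all constants. ∎

### S4. Proofs of Theorems 2 and 3

We condition on a design in $\mathcal E_n$.

**Proof of Theorem 2.** Let $\mathbf g=(g_0(x_i))$ and $\hat R(\theta)=|(I-S_\theta)\mathbf g|^2+\sigma^2\operatorname{tr}S_\theta^2$. If $T^d\le n^{2/5}$, Lemma 3 gives, uniformly,

$$\hat R(\theta)=\{1+o(1)\}R_n(\theta)\ge c\{r(n)+T^d\}.$$

If $T^d>n^{2/5}$, the segment from $\theta$ to $(1,1)$ contains a point $\tilde\theta$ with $T(\tilde\theta)^d=n^{2/5}$. The Fourier transform of the kernel shows that $K/\lambda$ decreases in the matrix order as $\omega$ or $\lambda$ increases. Hence $\hat R(\theta)\ge\sigma^2\operatorname{tr}S_{\tilde\theta}^2\ge cn^{2/5}$.

Writing $S=S_\theta$, we have

$$C_p(\theta)-|\epsilon|^2-\hat R(\theta)=2\epsilon^\top(I-S)^2\mathbf g+\big\{\epsilon^\top(S^2-2S)\epsilon-\sigma^2\operatorname{tr}(S^2-2S)\big\}+2(\hat\sigma^2-\sigma^2)\operatorname{tr}S .$$

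Since $\operatorname{tr}S\le(n\operatorname{tr}S^2)^{1/2}$, the last term is $O_p(1)\hat R(\theta)^{1/2}$ uniformly in $\theta$. For fixed $t\in(0,1)$, the sub-Gaussian tail bound and the Hanson–Wright inequality show that the sum of the other two terms exceeds $t\hat R(\theta)$ in absolute value with probability at most $4\exp\{-ct^2\hat R(\theta)\}$. These probabilities sum to $o(1)$, by (S.4) and $\#\Theta_n\le n^C$.

Thus $C_p(\theta)-|\epsilon|^2=\{1+o_p(1)\}\hat R(\theta)$ uniformly on $\Theta_n$. The oracle lies in $\Theta_n$ by Lemma 2(b) and (2.3). Therefore $\hat R(\hat\theta)\le\{1+o_p(1)\}r(n)=o_p(n^{2/5})$, and $R_n(\hat\theta)/r(n)\to1$ in probability.

In particular, with probability tending to one, $\hat\theta$ belongs to the nonrandom set

$$\Theta_n^*=\{\theta\in\Theta:R_n(\theta)\le2r(n)\}.$$

On this set $\lambda\to0$ and $T\to\infty$ uniformly. By (S.4),

$$\sum_{\theta\in\Theta_n^*}e^{-cT^d}\to0\qquad\text{for every }c>0.\tag{S.6}$$

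Finally, $n\|\hat g_\theta-\bar g_\theta\|_0^2\le2\epsilon^\top S_\theta\epsilon\le CT^d$, except with probability $2e^{-cT^d}$. Together with (S.6), Lemma 3(a) and Lemma 2(a), this gives the rate. ∎

**Proof of Theorem 3.** Theorem 1, Proposition 1 and Lemma 3(c) give, uniformly on $\Theta_n^*\times D$,

$$\hat v_\theta(x)=\{1+o(1)\}\hat\ell_\theta(x)=\{1+o(1)\}v_\theta(x)\ge cT^d.\tag{S.7}$$

This proves the assertions on standard errors.

Let $u_\theta(x)=w_\theta(x)/|w_\theta(x)|$. By Cauchy–Schwarz and Lemma 3(c),

$$u_{\theta,i}^2(x)\le\frac{\hat\ell_\theta(x)\hat\ell_\theta(x_i)}{n\hat v_\theta(x)}\le C\eta .$$

By the Berry–Esseen theorem, the distribution function of $u_\theta(x)^\top\epsilon/\sigma$ is within $C\eta^{1/2}$ of $\Phi$, for each $\theta\in\Theta_n^*$ and $x\in D$.

To allow for selection, consider $\Sigma=\int u_\theta u_\theta^\top d\mu$. It has trace one. Lemma 3(d) and (S.7) give $\|\Sigma\|\le CT^{-d}$, and so $\|\Sigma\|_F^2\le CT^{-d}$. Let $\varphi$ be a smooth monotone function whose derivative has compact support, and put

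$$G_\theta(y)=\int_{A_n}\varphi\{u_\theta(x)^\top y/\sigma+\delta_\theta(x)\}\,d\mu(x).$$

Integrating the positive and negative parts of $\varphi''$ twice expresses $\varphi$ as a difference of convex Lipschitz functions. So $G_\theta$ is a difference of two convex functions $G$, each satisfying

$$|G(y)-G(y')|\le C\{(y-y')^\top\Sigma(y-y')\}^{1/2}\le CT^{-d/2}|y-y'| .$$

Fix $t>0$. By truncation, write $\epsilon_i=\epsilon_i'+\epsilon_i''$, with both parts centered, $\epsilon_i'$ bounded, and $\operatorname{Var}\epsilon_i''\le t^2$. Convex concentration controls $G(\epsilon')$. The form $\epsilon''^\top\Sigma\epsilon''$ has mean at most $t^2$, and the Hanson–Wright inequality controls the event that it exceeds $2t^2$. Consequently,

$$P\{|G_\theta(\epsilon)-\mathbb EG_\theta(\epsilon)|>Ct\}\le Ce^{-c_tT^d},$$

where $C$ does not depend on $t$. By (S.6), $G_\theta(\epsilon)-\mathbb EG_\theta(\epsilon)\to0$ in probability, uniformly on $\Theta_n^*$.

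The Berry–Esseen bound lets us replace $u_\theta(x)^\top\epsilon/\sigma$ by a standard normal variable in $\mathbb EG_\theta(\epsilon)$. Now bracket the indicator of $(-\infty,z]$ between functions $\varphi$, and use $\hat\sigma/\sigma\to1$. This proves (4.2).

By (S.7), Proposition 1 and Lemma 3(a), for $\theta\in\Theta_n^*$ and Borel $A\subset D$,

$$\int_A\delta_\theta^2\,d\mu\le\frac{C}{\sigma^2V_\theta}\Big\{n\int_A(g_0-g_\theta^\star)^2d\mu+\eta(nB_\theta+1)\Big\},\tag{S.8}$$

with $C$ depending only on $D$ and $f$. In particular, $\int\delta_{\hat\theta}^2d\mu\le C\beta_n/(1-\beta_n)+o_p(1)$. Also,

$$0\le\{2\Phi(z)-1\}-\{\Phi(z-\delta)-\Phi(-z-\delta)\}\le\min(1,\delta^2).$$

Considering $\beta_n\le1/2$ and $\beta_n>1/2$ separately gives (4.3). ∎

### S5. Proof of Theorem 4

For any fixed $a>0$, the selected parameter is a competitor in the oracle problem at sample size $an$. Hence

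$$r(an)\le R_{an}(\hat\theta)=R_n(\hat\theta)\{1+(a-1)\beta_n\}.$$

By Theorem 2, $r(an)/r(n)\le1+(a-1)\beta_n+o_p(1)$. The left side is nonrandom and bounded, and $0\le\beta_n\le1$. Therefore

$$\log r(an)-\log r(n)\le(a-1)\mathbb E\beta_n+o(1).\tag{S.9}$$

Since $r(n)$ is nondecreasing and $r(n)/n$ is nonincreasing, $\log r(e^t)$ is 1-Lipschitz in $t$. Comparison with an integral gives

$$\sum_{n\le M}\frac{\log r(an)-\log r(n)}n=(\log a)\log r(M)+O(1).$$

Divide (S.9) by $n$ and sum, to obtain

$$(\log a)\log r(M)\le(a-1)\sum_{n\le M}\frac{\mathbb E\beta_n}n+o(\log M).$$

We have $\log r(M)=O(\log M)$. Letting $a\downarrow1$ and $a\uparrow1$ gives the two inequalities in (4.4).

A bounded nonnegative sequence has logarithmic averages tending to zero if and only if it tends to zero along a set of logarithmic density one. So (4.4) shows that (ii) and (iii) are equivalent. Lemma 2(a), applied with every $a$, shows that (i) implies (ii).

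Suppose (ii) holds. By Lemma 2(c), there are $k_n=n^{o(1)}$ with $E_{k_n}^2(g_0)\le n^{-1+o(1)}$. Taking $n=k^J$ shows that $E_k(g_0)\le k^{-J/3}$ for every fixed $J$ and all large $k$. Let $p_k\in\mathcal P_k$ be the best approximations. By (S.1), the series $p_1+\sum_{j\ge0}(p_{2^{j+1}}-p_{2^j})$ converges uniformly on $D$ together with all its derivatives. Its sum is $g_0$, which proves (i).

Finally, along $\mathcal N$, (S.8) gives $\int\delta_{\hat\theta}^2d\mu\to0$ in probability. Then (4.2) implies (4.1). ∎

### S6. Proofs of Theorem 5 and Corollary 1

**Lemma 4.** *Suppose Assumption 3 holds. Let $\theta=\theta_n\in\Theta$ satisfy $R_n(\theta)\le\{1+o(1)\}r(n)$ and $T\ge n^c$ for some $c>0$. Suppose $g_0$ is infinitely differentiable on an open set $U$ in the interior of $D$. Then, for every compact $F\subset U$,*

$$n\int_F(g_0-g_\theta^\star)^2d\mu=o\{r(n)\}.$$

*Proof.* Choose $\lambda'\in\Lambda$ with $\lambda e^{-\sqrt q}\le\lambda'\le C\lambda e^{-\sqrt q}$. Put $\theta'=(\omega,\lambda')$, $b=g_0-g_\theta^\star$ and $b'=g_0-g_{\theta'}^\star$.

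Theorem 1 gives $V_{\theta'}\le\{1+o(1)\}V_\theta$. As $R_n(\theta')\ge r(n)$, it follows that $n(B_\theta-B_{\theta'})=o\{r(n)\}$. In the basis $\phi_j$, each coefficient of $b'$ is the corresponding coefficient of $b$ times a number in $[0,1]$. Hence

$$\|b-b'\|_0^2\le B_\theta-B_{\theta'}=o\{r(n)/n\}.\tag{S.10}$$

Fix $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$ and $\chi=1$ near $F$. By passing to subsequences, it is enough to treat two cases.

*Case 1: $L\ge\sqrt T$.* Here $q\ge n^{c/2}$. We construct $u\in\mathcal H_\omega$ with

$$\|\chi b-u\|_0+\sqrt{\lambda'}\,\|u\|_\omega=O(n^{-2}).\tag{S.11}$$

Let $u_1$ be the Fourier truncation of $\chi g_0$ to $|\xi|\le\sqrt L$. As $\chi g_0\in C_c^\infty$ and $L\ge n^{c/2}$, the truncation error is $O(n^{-2})$. Also $\lambda'\|u_1\|_\omega^2\le Ce^{-L/2}$.

Next, let $h$ be the part of $g_\theta^\star$ with $|\alpha|\le n$ in the basis (2.1). By Lemma 2(b) and (2.3), both $L$ and $\omega^{-2}$ are $O(n^{2/3})$. So (S.3) gives

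$$\|g_\theta^\star-h\|_\infty^2\le C\lambda^{-1}\omega^{-d}\sum_{j>n}\frac{(d_0/\omega)^{2j}}{j!}\le e^{-n}.$$

Choose a polynomial $p$ of degree at most $m=\lfloor q^{1/4}\rfloor$ with $\|\chi-p\|_\infty=O(n^{-2})$, and let $u_2=ph$. Then $\|\chi g_\theta^\star-u_2\|_0=O(n^{-2})$.

Multiplication by $y_i$ sends $e_\alpha$ to $\omega(\alpha_i+1)^{1/2}$ times the basis element with $\alpha_i$ raised by one. Its norm on the span of $\{e_\alpha:|\alpha|<2n\}$ is thus at most $\sqrt{2n}$. With (S.1) and (S.3), this gives

$$\lambda'\|u_2\|_\omega^2\le Ce^{-\sqrt q}(Cn)^m=O(n^{-4}).$$

So $u=u_1-u_2$ satisfies (S.11).

By (S.3) at $\theta'$, we have $|\langle b',u\rangle_0|\le\|g_0\|_0\sqrt{\lambda'}\|u\|_\omega$. Thus $\langle b',\chi b\rangle_0=O(n^{-2})$. Using (S.10),

$$\int\chi b^2d\mu=\langle b-b',\chi b\rangle_0+\langle b',\chi b\rangle_0=o\{r(n)/n\}.$$

*Case 2: $L<\sqrt T$.* Here $q=L$ and $\omega\le\omega\sqrt L=eL/T\le eT^{-1/2}$. Write $b'=\mathcal Qg_0$, where $\mathcal Q=\lambda'(\mathcal K+\lambda')^{-1}$. We treat $\chi g_0$ and $(1-\chi)g_0$ separately.

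With $\Delta$ the Laplacian, let

$$\psi=\sum_{j<J}\frac{(-\omega^2\Delta/2)^j(\chi g_0)}{j!}.$$

This function is supported in $D$ and bounded uniformly in $n$. Since $0\le1-e^{-t}\sum_{j<J}t^j/j!\le t^J$ for $t\ge0$, Plancherel's theorem gives $\|\chi g_0-\mathcal K(\psi/f)\|_0\le C\omega^{2J}$. We have $\|\mathcal Q\|\le1$ and $\|\mathcal Q\mathcal K\|\le\lambda'$. So, for a large fixed $J$,

$$\|\mathcal Q(\chi g_0)\|_0\le C\lambda'+O(n^{-2}).\tag{S.12}$$

For the other part we use the conjugation argument of Combes and Thomas (1973). Let $\mathbf a\in\mathbb R^d$ have length $(4\omega\sqrt L)^{-1}\ge c\sqrt T$. The operator $\mathcal K_{\mathbf a}=e^{\mathbf a\cdot x}\mathcal Ke^{-\mathbf a\cdot x}$ acts on $u$ by applying to $fu$, extended by zero, the Fourier multiplier

$$\exp\{\omega^2(|\mathbf a|^2-|\xi|^2)/2-i\omega^2\mathbf a\cdot\xi\}.$$

Its real part can be negative only if $\omega^2|\mathbf a||\xi|>1$, and there its modulus is at most $e^{1-8L}$. Since $\lambda'\ge e^{-2L}$ and $L\to\infty$,

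$$\operatorname{Re}\langle(\mathcal K_{\mathbf a}+\lambda')u,u\rangle_0\ge(\lambda'-e^{1-8L}\max f)\|u\|_0^2\ge\frac{\lambda'}2\|u\|_0^2 .$$

Therefore $\|e^{\mathbf a\cdot x}\mathcal Qe^{-\mathbf a\cdot x}\|\le2$.

Let $G$ be the support of $1-\chi$ in $D$, and let $t=\operatorname{dist}(F,G)>0$. Divide $F$ and $G$ into finitely many pieces of diameter at most $t/4$. For each pair of pieces $F'$ and $G'$, the direction of $\mathbf a$ can be chosen so that $\mathbf a\cdot(x-y)\ge|\mathbf a|t/2$ on $F'\times G'$. It follows that $\|1_{F'}\mathcal Q1_{G'}\|\le2e^{-|\mathbf a|t/2}=O(n^{-2})$.

With (S.12), this gives $\|1_Fb'\|_0\le C\lambda'+O(n^{-2})$. Now $\lambda'=o(\lambda)$, and $n\lambda^2\le Cr(n)$ by (S.3). The conclusion follows from (S.10). ∎

**Proof of Theorem 5.** Assumption 3 holds with any $s\in(d,a)$. By Lemma 2(a) and (c), $r(n)$ lies between two constant multiples of $n^{d/(2a+d)}$. For $\theta\in\Theta_n^*$ and a sufficiently large constant $J$,

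$$\sigma^2V_\theta\ge r(n/J)-\frac{nB_\theta}J\ge r(n/J)-\frac{2r(n)}J\ge c\,r(n).$$

In particular, $T\ge n^c$ on $\Theta_n^*$.

By Theorem 2, there are $\varepsilon_n\to0$ such that $R_n(\hat\theta)\le(1+\varepsilon_n)r(n)$ with probability tending to one. Fix a compact $F\subset U$. Among the grid points satisfying this inequality, apply Lemma 4 to the one with the largest integrated squared bias on $F$. Then (S.8) gives $\int_F\delta_{\hat\theta}^2d\mu\to0$ in probability, and (4.2) gives (4.1) on $F$. Since $\mu(U\setminus F)$ can be made arbitrarily small, the theorem follows. ∎

**Proof of Corollary 1.** If no derivative jumps, apply Theorem 4. Otherwise, let $m\ge1$ be the lowest order of a derivative that jumps, say at the interior point $x_0$. Then $g_0\in B^{m+1/2}_{2,\infty}(D)$. By Theorem 5, it suffices to show that $E_k(g_0)\ge ck^{-m-1/2}$.

Let $p_k\in\mathcal P_k$ be the best approximations, and let $I$ be a small interior interval about $x_0$. Apply Bernstein's $L^2$ inequality to the successive differences of $p_k,p_{\lfloor k/2\rfloor},\dots$. With Jackson's bound, this gives $\|p_k^{(m+1)}\|_{L^2(I)}\le Ck^{1/2}$.

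On $I$, $g_0$ is a nonzero multiple of $(x-x_0)_+^m$ plus a function with bounded derivative of order $m+1$. Its difference of order $m+1$ with small step $t$ therefore has $L^2$ norm at least $ct^{m+1/2}$ near $x_0$. Comparing with the same difference of $p_k$,

$$ct^{m+1/2}\le CE_k(g_0)+Ct^{m+1}k^{1/2}.$$

Take $t$ to be a small multiple of $1/k$. ∎

### S7. Proof of Proposition 2

We combine the usual method of undetectable perturbations, as in Low (1997) and Cai, Low and Ma (2014), with Baire's theorem. Let $c_n(g)=\int P_g\{g(x)\in I_n(x)\}d\mu(x)$. The law $P_g$ is continuous in total variation under uniform convergence of $g$, and the intervals are closed. So $c_n$ is upper semicontinuous, and the sets

$$O_m=\{g:c_n(g)<1/m\text{ for some }n\ge m\}$$

are open in the Fréchet space $C^\infty(D)$. It suffices to show that each is dense.

Fix $g\ne0$. Let $\varepsilon_n\to0$ so slowly that $n^{\varepsilon_n}\to\infty$ and (4.5) holds with $\varepsilon_n$ in place of $\varepsilon$. Cover $D$ by lattice cubes of volume $n^{-9\varepsilon_n}$. Let $\psi_j$ be the copies on these cubes of a fixed smooth function that is supported on the unit cube, positive inside it, and bounded by one. With independent standard normal $\xi_j$, put

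$$u=a_n\sum_j\xi_j\psi_j,\qquad a_n=n^{-1/2+2\varepsilon_n}.$$

Then $u\to0$ in $C^\infty(D)$, in probability.

Let $t_j=a_n^2\sigma^{-2}\sum_i\psi_j^2(x_i)$. Given the design, the Kullback–Leibler divergence of the mixture of the laws $P_{g+u}$ from $P_g$ is $\frac12\sum_j\{t_j-\log(1+t_j)\}\le\frac14\sum_jt_j^2$. Moreover,

$$\mathbb E\sum_jt_j^2\le Ca_n^4(n^{2-9\varepsilon_n}+n)\to0 .$$

So (4.5), with $\varepsilon_n$, also holds under the mixture.

For $x$ in the $j$th cube, the posterior law of $u(x)$ is normal with standard deviation $a_n\psi_j(x)(1+t_j)^{-1/2}$. The ratio of this quantity to $n^{-1/2+\varepsilon_n}$ tends to infinity in probability and in $\mu$-measure. Hence the prior mean of $c_n(g+u)$ tends to zero, and every neighborhood of $g$ meets $O_m$. Since the nonzero functions are dense, so is $O_m$. ∎
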